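# AN EXACT CONDITION ON THE COMMUNICATION TIMES OF DISTRIBUTED STOCHASTIC GRADIENT ALGORITHMS WITH COMPLETE AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several processors run the stochastic gradient method on one nonnegative cost function, which has a Lipschitz gradient and curvature at least $-\lambda$. At prescribed times they all replace their vectors by the average. For a common, square-summable step-size no smaller than a multiple of $1/n$, we show that convergence for every such cost and every zero-mean noise of bounded variance is equivalent to the convergence of an explicit series. With step-size $a/n$, the number of exchanges required up to time $n$ is $\log\log n/\log(1+1/(2a\lambda))$, to within an additive constant. This count is unchanged for independent Gaussian noise. If a schedule falls short of it by an unbounded amount, there is a smooth cost with compact level sets whose value at every processor tends to infinity, with probability as close to one as desired.

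## 1. INTRODUCTION

As its step-size decreases, a stochastic gradient algorithm moves more slowly, and cooperating processors can afford to communicate less often. Tsitsiklis, Bertsekas and Athans [13, Theorem 3.2] made this precise for nonconvex costs and step-sizes of order $1/n$. Their theorem allows the $k$-th round of messages to occur near time $k^\beta$, for any fixed $\beta\ge1$, so that about $n^{1/\beta}$ rounds suffice up to time $n$. We ask how far this requirement can be reduced.

We answer the question when all processors update the whole vector and each round produces their exact average. This scheme is now called local SGD. For convex costs there are many bounds relating accuracy to communication [4,5,11,12]. For general nonconvex costs, the analyses known to us keep the sum of the step-sizes between two rounds below a constant, set by the Lipschitz constant of the gradient [7,9] or by the negative curvature [8]. With step-size $a/n$, this means at least a multiple of $\log n$ rounds. Those papers also give rates and allow different costs at different processors, which we do not. Vanishing communication rates for random gossip are treated in [3]. It is also known that a single average of different local minima can be a poor point [14]. That observation does not decide what happens when averaging is repeated forever.

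The answer turns out to be doubly logarithmic, with an exact leading constant. Just after a round the processors agree, so only the noise can separate them. Near time $n$ the noise moves them by about $n^{-1/2}$, and negative curvature needs a long time to amplify this to order one. That mechanism is familiar from exit problems at unstable equilibria [6] and from the comparison of stochastic approximation with its differential equation [1]. The main work here is the converse: we construct costs on which the separation recurs indefinitely and averaging undoes the progress made between rounds.

Section 2 describes the model. Section 3 states the convergence condition and two lower bounds, and explains the ideas behind them. Section 4 discusses their scope. The proofs are in Appendices A, B and C.

## 2. A MODEL OF COMPUTATION WITH RARE COMMUNICATION

There are $M\ge2$ processors, each holding a vector $x^i(n)$ in a finite-dimensional Euclidean space. They start at time 1 from the same deterministic point. A *schedule* is a deterministic sequence of integers $1=t_0<t_1<\cdots$. We call $I_k=\{t_k,\dots,t_{k+1}-1\}$ the $k$-th *period*. At time $n$, processor $i$ computes

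$$\hat x^i(n+1)=x^i(n)+\gamma^i(n)\big[-\nabla J(x^i(n))+w^i(n)\big], \tag{2.1}$$

and then sets

$$x^i(n+1)=\begin{cases}\frac1M\sum_j\hat x^j(n+1),& n+1\in\{t_1,t_2,\dots\},\\ \hat x^i(n+1),&\text{otherwise.}\end{cases} \tag{2.2}$$

The first case is an *exchange*. We write $y_k$ for the common vector at time $t_k$, $N(n)$ for the number of exchanges up to time $n$, and $F_n$ for the history before $w^1(n),\dots,w^M(n)$ are drawn. We also put

$$\tau^i(n)=\sum_{m<n}\gamma^i(m).$$

Superscripts on $\gamma$ and $\tau$ are dropped when the step-size is common.

**Remark.** Split each time unit in two, computing in the first half and combining in the second. Then (2.1)–(2.2) is an instance of the overlap model of [13], with zero delays and combining coefficients $1/M$.

**Assumption 2.1.** The cost $J$ is nonnegative, $\nabla J$ is Lipschitz with some constant $K$, and $J(x)+\frac\lambda2\|x\|^2$ is convex.

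We regard $\lambda>0$ as given and $K$ as arbitrary. Every nonnegative cost with a Lipschitz gradient qualifies with $\lambda=K$. We will often use the standard consequence of nonnegativity and the Lipschitz condition,

$$\|\nabla J(x)\|^2\le2KJ(x). \tag{2.3}$$

**Assumption 2.2.** For some $K_0$, we have $E[w^i(n)\mid F_n]=0$ and $E[\|w^i(n)\|^2\mid F_n]\le K_0(1+\|\nabla J(x^i(n))\|^2)$.

**Assumption 2.3.** The step-sizes are deterministic and nonnegative, with $\sum_n\gamma^i(n)=\infty$ and $\sum_n\gamma^i(n)^2<\infty$. Each difference $\tau^i(n)-\tau^j(n)$ has a finite limit.

The following choices satisfy Assumption 2.3.

**Example I.** $\gamma(n)=a/n$, where $a>0$.

**Example II: Local counters.** Each processor computes at its own deterministic times. Let $c^i(n)$ count its computations up to time $n$, and suppose that $c^i(n)/n$ has a positive limit, which may depend on $i$. As suggested in [13], it uses $\gamma^i(n)=a/c^i(n)$ when it computes. Otherwise $\gamma^i(n)=0$. Then $\tau^i(n)-a\log n$ converges.

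**Example III.** $\gamma(n)=an^{-p}$, where $1/2<p<1$.

## 3. CONVERGENCE AND DIVERGENCE RESULTS

Define

$$V_k=\sum_{i=1}^M\sum_{n\in I_k}\gamma^i(n)^2\exp\big\{2\lambda[\tau^i(t_{k+1})-\tau^i(n)]\big\}.$$

Each squared step-size is weighted by the largest amplification that a squared error can undergo before the next exchange. Our condition is

$$\sum_kV_k<\infty. \tag{3.1}$$

**Theorem 3.1.** Under Assumptions 2.1–2.3 and (3.1):

(a) The values $J(x^i(n))$ converge almost surely to a common finite limit.

(b) $x^i(n)-x^j(n)\to0$ for all $i,j$, almost surely and in mean square.

(c) The sum $\sum_{n,i}\gamma^i(n)\|\nabla J(x^i(n))\|^2$ has finite expectation, and $\nabla J(x^i(n))\to0$ almost surely.

*Proof:* See Appendix A.

The next theorem shows that (3.1) cannot be weakened. A single cost in the plane defeats every schedule that violates it.

**Theorem 3.2.** Given $a,\lambda>0$ and $M\ge2$, there is a cost $J$ on $\mathbb R^2$, satisfying Assumption 2.1 and having compact level sets, with the following property. Take any common square-summable step-size $\gamma(n)\ge a/n$, any schedule violating (3.1), and any $\varepsilon\in(0,1)$. Then there is a noise for which, with probability at least $1-\varepsilon$, the algorithm started at the origin behaves as follows:

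(a) No sequence $J(x^i(n))$ converges.

(b) $\limsup_n\|x^i(n)-x^j(n)\|\ge1$ whenever $i\ne j$.

(c) $\sum_{n,i}\gamma(n)\|\nabla J(x^i(n))\|^2=\infty$.

The variables $w^i(n)$ are mutually independent and symmetric, satisfy $E\|w^i(n)\|^2\le1$, and have a law that depends on $n$ but not on $i$.

*Proof:* See Appendix B.

The cost has a valley which passes through a stationary point, bends back, and ends behind its own entrance. A rare disturbance sends one processor to the end of the valley. Averaging then places all of them at the entrance, and the cycle starts again.

This noise is tailored to the schedule, and one might expect ordinary noise to permit far fewer exchanges. It does not. Put

$$\theta=1+\frac1{2a\lambda}.$$

**Theorem 3.3.** Let $\gamma(n)=a/n$, let the $w^i(n)$ be independent standard Gaussian vectors in $\mathbb R^3$, and suppose that $t_{k+1}/t_k^\theta$ is unbounded. For every $\varepsilon\in(0,1)$ there is a $C^\infty$ cost $J$, satisfying Assumption 2.1 and having compact level sets, such that the algorithm started at the origin satisfies

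$$P\big(J(x^i(n))\to\infty\text{ for every }i\big)\ge1-\varepsilon.$$

*Proof:* See Appendix C.

Here one coordinate acts as a clock, which changes the landscape seen by the other two. Early in a long period, the bowl containing the processors turns into a hilltop. They descend in different directions to a large circle, losing a bounded amount of cost. While they rest there, the inside of the circle is raised into a crater whose floor is higher than the old hilltop. The next exchange puts them in the crater. The landscape changes only where the processors scarcely feel it, so the clock keeps time forever.

Without any exchanges, each value $J(x^i(n))$ would converge [2]. Rare communication can therefore be worse than none.

**Corollary 3.1.**

(a) In Example I, condition (3.1) is equivalent to

$$\sum_{k:\ t_{k+1}>2t_k}\big(t_{k+1}/t_k^\theta\big)^{2a\lambda}<\infty. \tag{3.2}$$

In Example II, (3.2) implies (3.1).

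(b) In Examples I and II, some schedule satisfying (3.1) has

$$N(n)\le\frac{\log\log n}{\log\theta},\qquad n\ge3.$$

In Example I, Theorem 3.3 applies to every schedule for which $N(n)-\log\log n/\log\theta$ is unbounded below.

(c) In Example III, suppose that $t_{k+1}-t_k\sim c\,t_k^p\log t_k$ with $c>0$. Then (3.1) holds if $c<(2p-1)/(2a\lambda)$ and fails if $c>(2p-1)/(2a\lambda)$.

*Proof:* See Appendix A.

## 4. EXTENSIONS AND CONCLUSIONS

With step-size $a/n$, both constructions satisfy all the hypotheses of [13, Theorem 3.2] except the one on the frequency of communication. They therefore limit any improvement of that theorem. The matching positive result is proved only for complete averaging and for step-sizes satisfying Assumption 2.3. We do not claim it for partial averaging or for general pseudo-gradient updates.

Sharpness refers to the parameter $\lambda$: the constructions have a finite Lipschitz constant which may exceed $\lambda$. The cost in Theorem 3.3 depends on the schedule, so that theorem does not address randomized or adaptive schedules. For Gaussian noise, we leave open the case in which the terms of (3.2) are bounded but not summable. This case does not affect the count in Corollary 3.1(b).

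In summary, for complete averaging and a common step-size $\gamma(n)\ge a/n$, condition (3.1) is exactly what must be added to square summability. At step-size $a/n$, it allows the polynomial number of rounds in [13] to be reduced to $\log\log n/\log\theta$, and at most a bounded number of further rounds can be saved.

## REFERENCES

1. Benaïm, M., "Dynamics of Stochastic Approximation Algorithms," *Séminaire de Probabilités XXXIII*, Springer, 1999, pp. 1–68.
2. Bertsekas, D.P. and J.N. Tsitsiklis, "Gradient Convergence in Gradient Methods with Errors," *SIAM J. Optimization*, Vol. 10, 2000, pp. 627–642.
3. Bianchi, P., G. Fort and W. Hachem, "Performance of a Distributed Stochastic Approximation Algorithm," arXiv:1203.1505.
4. Glasgow, M.R., H. Yuan and T. Ma, "Sharp Bounds for Federated Averaging (Local SGD) and Continuous Perspective," *AISTATS*, 2022.
5. Khaled, A., K. Mishchenko and P. Richtárik, "Tighter Theory for Local SGD on Identical and Heterogeneous Data," arXiv:1909.04746.
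6. Kifer, Y., "The Exit Problem for Small Random Perturbations of Dynamical Systems with a Hyperbolic Fixed Point," *Israel J. Mathematics*, Vol. 40, 1981, pp. 74–96.
7. Koloskova, A., N. Loizou, S. Boreiri, M. Jaggi and S.U. Stich, "A Unified Theory of Decentralized SGD with Changing Topology and Local Updates," *ICML*, 2020.
8. Luo, R., S.U. Stich, S. Horváth and M. Takáč, "Revisiting LocalSGD and SCAFFOLD: Improved Rates and Missing Analysis," *AISTATS*, 2025.
9. Qin, T., S.R. Etesami and C.A. Uribe, "The Role of Local Steps in Local SGD," arXiv:2203.06798.
10. Robbins, H. and D. Siegmund, "A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications," in *Optimizing Methods in Statistics*, Academic Press, 1971, pp. 233–257.
11. Spiridonoff, A., A. Olshevsky and I.Ch. Paschalidis, "Communication-Efficient SGD: From Local SGD to One-Shot Averaging," arXiv:2106.04759.
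12. Stich, S.U., "Local SGD Converges Fast and Communicates Little," arXiv:1805.09767.
13. Tsitsiklis, J.N., D.P. Bertsekas and M. Athans, "Distributed Asynchronous Deterministic and Stochastic Gradient Optimization Algorithms," Report LIDS-P-1425, MIT, 1984; *IEEE Trans. Automatic Control*, Vol. 31, 1986, pp. 803–812.
14. Zhang, J., C. De Sa, I. Mitliagkas and C. Ré, "Parallel SGD: When Does Averaging Help?," arXiv:1606.07365.

## APPENDIX A

In all three appendices, $A$ is a finite constant that may change from line to line and does not depend on the time or the period. The *flow* of a function $U$ is the solution of $\dot x=-\nabla U(x)$.

**Proof of Theorem 3.1.** Fix $k$. Let $E_k$ and $P_k$ denote conditioning on $F_{t_k}$, and put

$$Y_k=1+J(y_k),\qquad D_k=\sum_i\sum_{n\in I_k}\gamma^i(n)\|\nabla J(x^i(n))\|^2.$$

Both are integrable, since $\nabla J$ grows at most linearly. While treating this period, we write $x^i(t_{k+1})$ for the value *before* averaging.

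Let $\phi$ be the flow of $J$ from $y_k$. By (2.3), $\|\nabla J(\phi(s))\|^2\le2KY_k$ for all $s\ge0$. For $t_k\le n\le t_{k+1}$, define

$$\sigma^i(n)=\tau^i(n)-\tau^i(t_k),\qquad e^i(n)=x^i(n)-\phi(\sigma^i(n)).$$

*Distance from the flow.* Omitting indices, we have

$$e(n+1)=e(n)-\gamma[\nabla J(x)-\nabla J(\phi)]+b+\gamma w,$$

where the discretization error $b$ is $F_{t_k}$-measurable and $\|b\|\le A\gamma^2Y_k^{1/2}$. Assumption 2.1 gives

$$\|e-\gamma[\nabla J(x)-\nabla J(\phi)]\|^2\le(1+2\lambda\gamma+K^2\gamma^2)\|e\|^2,$$

and Assumption 2.2 gives $E[\|w\|^2\mid F_n]\le A(Y_k+\|e\|^2)$. Consequently

$$E[\|e(n+1)\|^2\mid F_n]\le(1+2\lambda\gamma+A\gamma^2)\|e(n)\|^2+AY_k\gamma^2.$$

Let $\Pi(n)\ge1$ be the product of the factors $1+2\lambda\gamma(m)+A\gamma(m)^2$ over $n\le m<t_{k+1}$. Then

$$\Pi(n)\|e(n)\|^2+AY_k\sum_{m=n}^{t_{k+1}-1}\gamma(m)^2\Pi(m+1)$$

is a nonnegative supermartingale. Since $e(t_k)=0$ and the steps are square-summable, its initial value is at most $AY_kV_k$. Hence

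$$E_k\|e^i(n)\|^2\le AY_kV_k,\qquad P_k\big(\max_n\|e^i(n)\|\ge\delta\big)\le AY_kV_k/\delta^2. \tag{A.1}$$

As $V_k$ is bounded, both $E_k\|\nabla J(x^i(n))\|^2$ and $E_k\|w^i(n)\|^2$ are at most $AY_k$ for $n\in I_k$.

*Distance between processors.* Let $\Delta_k$ be the maximum of $|\sigma^i(n)-\sigma^j(n)|$ over $i,j$ and $t_k\le n\le t_{k+1}$. Assumption 2.3 gives $\Delta_k\to0$.

Suppose that $\sigma^i(n)\le\sigma^j(n)$, and let $n'\in[t_k,n]$ be the first index with $\sigma^j(n')\ge\sigma^i(n)$. The excess is at most one step-size, and so at most $V_k^{1/2}$. Also $\sigma^j(n)-\sigma^j(n')\le\Delta_k$. Applying the Cauchy–Schwarz inequality to the gradient steps of processor $j$ between $n'$ and $n$, we get

$$\|x^j(n)-x^i(n)\|\le(\Delta_kD_k)^{1/2}+\Big\|\sum_{m=n'}^{n-1}\gamma^j(m)w^j(m)\Big\|+\|e^j(n')\|+\|e^i(n)\|+A(Y_kV_k)^{1/2}. \tag{A.2}$$

In particular,

$$E_k\|x^j(n)-x^i(n)\|^2\le A\Delta_kE_kD_k+AY_kV_k. \tag{A.3}$$

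*Descent.* The Lipschitz condition gives

$$J(x^i(n))=J(y_k)-\sum\gamma^i\|\nabla J\|^2+\sum\gamma^i\nabla J\cdot w^i+O\Big(\sum(\gamma^i)^2\|w^i-\nabla J\|^2\Big), \tag{A.4}$$

where the sums run over $t_k\le m<n$ and the gradients are evaluated at $x^i(m)$. Convexity of $J+\frac\lambda2\|\cdot\|^2$ gives

$$J(y_{k+1})\le\frac1M\sum_i\Big[J(x^i(t_{k+1}))+\frac\lambda2\|x^i(t_{k+1})-y_{k+1}\|^2\Big].$$

Combining these with (A.3), we obtain for all large $k$

$$E_kY_{k+1}\le(1+AV_k)Y_k-\frac1{2M}E_kD_k.$$

By (3.1), $\sup_kEY_k<\infty$ and $\sum_kED_k<\infty$. A nonnegative adapted sequence with $E_kY_{k+1}\le Y_k+Z_k$, where $Z_k\ge0$ is adapted and $\sum EZ_k<\infty$, converges almost surely [10]. Thus $J(y_k)$ converges.

*Conclusions.* By (A.1) and the Borel–Cantelli lemma, the maximum of $\|e^i\|$ over period $k$ tends to zero almost surely. The martingales $\sum\gamma^jw^j$ are bounded in $L^2$ and converge. Now (A.2) and (A.3) prove (b).

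The gradients $\nabla J(x^i(n))$ are almost surely bounded, because $Y_k$ and $e^i$ are. Hence the martingale $\sum\gamma^i\nabla J\cdot w^i$ has summable conditional variances and converges. The last series in (A.4), extended over all times, has finite expectation. All three sums in (A.4) are therefore segments of convergent series, which proves (a).

Finally, exchanges do not move the mean of the $M$ vectors. By the Cauchy–Schwarz inequality and the convergence of $\sum D_k$ and $\sum\gamma^jw^j$, the oscillation of this mean over windows of $\tau^i$-length at most 2 tends to zero. By (b), the same holds for $x^i$. If $\|\nabla J(x^i(n))\|\ge\delta>0$ infinitely often, it thus exceeds $\delta/2$ throughout infinitely many disjoint windows of $\tau^i$-length at least 1. This contradicts $\sum D_k<\infty$ and completes (c). ∎

**Proof of Corollary 3.1.** (a) In Example I, the summands defining $V_k$ are within constant factors of $n^{-2}(t_{k+1}/n)^{2a\lambda}$. In Example II they are at most a constant times this quantity. Periods with $t_{k+1}\le2t_k$ have a finite total contribution. Over any other period, the sum of $n^{-2}(t_{k+1}/n)^{2a\lambda}$ is within constant factors of $t_{k+1}^{2a\lambda}/t_k^{2a\lambda+1}$, which is the term in (3.2).

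(b) The schedule $t_k=\lceil\exp(\theta^k+k)\rceil$, $k\ge1$, has the stated count. It satisfies (3.2), because $t_{k+1}/t_k^\theta\le Ae^{-(\theta-1)k}$. Conversely, if $t_{k+1}/t_k^\theta$ is bounded, then $\log t_k\le A\theta^k$. Since $n<t_{N(n)+1}$, this gives $N(n)\ge\log\log n/\log\theta-A$.

(c) Here $\tau(t_{k+1})-\tau(t_k)\sim ac\log t_k$, and the step-size is asymptotically constant within a period. Hence $V_k=t_k^{-p+2a\lambda c+o(1)}$. The claim follows from $t_k=k^{1/(1-p)+o(1)}$. ∎

## APPENDIX B

Here and in Appendix C we use the usual error bound for Euler's method. Noise-free gradient steps, started at time $m$ in a fixed compact set, stay within $o(1)$ of the flow over any fixed $\tau$-length, as $m\to\infty$.

**Proof of Theorem 3.2.**

*The cost.* Take a smooth embedded arc $\Gamma$, parametrized by arc length, with $\Gamma(s)=(s,0)$ for $|s|\le3$. After $s=3$, let it return through the upper half-plane and pass through $P=(-2M,0)$ at $s=s_1$.

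Choose a smooth positive function $h$ with $h'=-1$ on $[-3,3]$, $h'<0$ before $s_1$, and $h'(s_1)=0<h''(s_1)$. Near $\Gamma$, define $J_0=h(s)+d^2/2$, where $s$ is the parameter of the nearest point and $d$ is the distance to it. Extend $J_0$ to a smooth nonnegative function equal to $\|x\|^2$ outside a compact set. For some $\omega\in(0,1/2]$,

$$J_0(x)=\text{const}-x_1+x_2^2/2\qquad\text{on }[-\tfrac52,\tfrac52]\times[-2\omega,2\omega]. \tag{B.1}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\omega,\omega]$, and supported in $(-2\omega,2\omega)$. Put $\mu=2/a$. For small $\kappa>0$, let $\psi'$ interpolate linearly between the points

$$(-\kappa/\mu,\,0),\quad(0,\,\kappa),\quad(2\kappa/\lambda,\,-\kappa),\quad(2\kappa/\lambda+\kappa/\mu,\,0),$$

and vanish elsewhere. Its integral is zero, so it has a nonnegative primitive $\psi$ supported in $[-1,1]$. Set

$$J(x)=\kappa J_0(x)+\chi(x_2)\psi(x_1).$$

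This function is nonnegative, has a Lipschitz gradient, and has compact level sets.

We check that $\nabla^2J+\lambda I\succeq0$ almost everywhere when $\kappa$ is small. Outside the rectangle (B.1) this is immediate. Inside, the diagonal entries are at least $\lambda(1-\chi)$ and $\lambda/2$. The squared off-diagonal entry is $(\chi'\psi')^2\le A\kappa^2(1-\chi)$, by (2.3) applied to $1-\chi$, with $A$ independent of $\kappa$. Thus Assumption 2.1 holds. Fix such a $\kappa$ and put $\delta=\kappa/\lambda\le1/2$.

*Motion without noise.* On $W=[-5/2,0]\times[-\omega,\omega]$ we have

$$-\nabla J(x)=\big(\min\{\kappa,-\mu x_1\},\,-\kappa x_2\big),\qquad J(x)\ge J(0).$$

On $[0,2\delta]\times[-\omega,\omega]$ we have $-\nabla J(x)=(\lambda x_1,-\kappa x_2)$. The flow carries $[\delta,2\delta]\times\{0\}$ along $\Gamma$ to the nondegenerate local minimum $P$. Choose a closed ball $B$ about $P$, of radius at most $\omega$, on which $J<J(0)$ and $J$ is strongly convex. Small gradient steps preserve $B$. The following statements then hold at all sufficiently late times.

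(i) There are $\omega'\in(0,\omega]$ and $S>0$ such that a processor starting in $[\delta,2\delta]\times[-\omega',\omega']$, without noise or exchanges, lies in $B$ after $\tau$-length $S$ and stays there.

(ii) Noise-free steps and exchanges preserve $W$. For each $m$ there is an $m'$ such that, if all processors are in $W$ at time $m$ and no noise intervenes, then

$$-\gamma(n)/2\le x^i_1(n)\le0,\qquad|x_2^i(n)|\le\omega',\qquad n\ge m'. \tag{B.2}$$

Statement (i) follows from continuity of the flow and the Euler bound. For (ii), exchanges do not increase $\max_i|x_1^i|$ or $\max_i|x_2^i|$. The second maximum tends to zero. The first falls below $\kappa/\mu$ in bounded $\tau$-length, and then shrinks at each step by a factor at most $1-\mu\gamma(n)\le1-2/n$. It is thus $O(n^{-2})=o(\gamma(n))$, uniformly over the starting points.

*The noise.* For $n\in I_k$, put

$$r(n)=\tau(t_{k+1})-\tau(n),\qquad\rho(n)=\max\big\{\gamma(n),\ 4\delta e^{\lambda(S+2-r(n))}\big\}.$$

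Since (3.1) fails, $\sum\gamma(n)^2/\rho(n)^2=\infty$. Call $n$ *eligible* if $\rho(n)\le\delta$. The other indices contribute at most $\sum\gamma(n)^2/\delta^2$, so the sum over eligible indices diverges.

Choose exchange times $b_1<b_2<\cdots$, with $b_1$ late, so that the eligible indices in each block $[b_l,b_{l+1})$ contribute at least 1. Also take $b_{l+1}$ to exceed the time $m'$ given by (ii) for $m=b_l$. In each block with $l$ even, choose numbers $0\le p(n)\le\gamma(n)^2/\rho(n)^2$, supported on eligible indices, with sum $\varepsilon/(Ml)$. Put $p(n)=0$ elsewhere.

Independently for all $i$ and $n$, let $w^i(n)$ take each of the values $(\pm\rho(n)/\gamma(n),0)$ with probability $p(n)/2$, and let it be zero otherwise. Its second moment is at most 1. Call a nonzero value a *kick*. The probability that some block contains two kicks is at most $\sum_l(\varepsilon/l)^2/2<\varepsilon$. By the Borel–Cantelli lemma, every processor almost surely receives infinitely many positive kicks. We assume from now on that this happens and that no block contains two kicks.

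*One cycle.* Suppose that all processors are in $W$ at the start of an odd block, as they are at time $b_1$. If a kick occurs at time $n$ in the next block, then (B.2) holds just before it. A negative kick leaves all processors in $W$.

A positive kick puts the first coordinate of one processor in $[\rho(n)/2,\rho(n)]$. This coordinate is then multiplied by $1+\lambda\gamma$ at each step until it enters $[\delta,2\delta]$. Until then, and provided $b_1$ is late enough, its value at a time $n'$ in the same period is at least

$$\tfrac14\rho(n)e^{\lambda(\tau(n')-\tau(n))}\ge\delta e^{\lambda(S+2-r(n'))}.$$

Eligibility gives $r(n)>S+2$, so the entry occurs with at least $S+1$ units of $\tau$-length left in the period. By (i), this processor reaches $B$ before the exchange. Both coordinates of every other processor remain within $\omega$ of zero. Since $P/M=(-2,0)$, the exchange puts all processors in

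$$[-\tfrac52,-\tfrac32]\times[-\omega,\omega]\subset W.$$

Thus all processors are again in $W$ at the start of the next odd block.

By induction, each processor visits both $W$ and $B$ infinitely often, and is in $B$ while the others are near the origin. This proves (a) and (b). After each such visit, the first coordinate travels from at most $-3/2$ to $-1$ at speed $\kappa$. That journey adds at least $\kappa/2$ to the sum in (c). ∎

## APPENDIX C

This appendix proves Theorem 3.3. Write $x=(z,u)\in\mathbb R\times\mathbb R^2$, and now put $\mu=1/a$.

It suffices to treat noise with covariance $\sigma^2I$ for a single $\sigma>0$ of our choice. Indeed, dividing the iterates by $\sigma$ and replacing $J(x)$ by $\sigma^{-2}J(\sigma x)$ gives standard noise and preserves the bounds on the Hessian.

### Noise and the clock

For $\eta>0$, let $\mathcal E$ be the event that

$$\Big\|\sum_{l=m}^n\gamma(l)w^i(l)\Big\|\le\eta m^{-1/3}\qquad\text{for all }i\text{ and all }m\le n. \tag{C.1}$$

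Kolmogorov's inequality, applied to the tails starting at $2^p$, gives $P(\mathcal E^c)\le A\sigma^2\eta^{-2}\sum_p2^{-p/3}$. Once $\eta$ has been fixed below, we choose $\sigma$ so that $P(\mathcal E^c)\le\varepsilon/2$.

**Lemma C.1.** Run the algorithm from time $m$ on a cost with an $L$-Lipschitz gradient, once with disturbances $w^i$ and once without, from the same vectors. Suppose that every sum of $\gamma(l)w^i(l)$ over a subinterval of $[m,n)$ has norm at most $\xi$. Then at time $n$, before or after averaging, the two runs differ at each processor by at most $2\xi e^{L(\tau(n)-\tau(m))}$.

*Proof:* The direct contribution of the disturbances is an average of sums up to the last exchange, plus one sum since that exchange. It has norm at most $2\xi$. The largest discrepancy $d(n)$ therefore satisfies $d(n)\le2\xi+L\sum_{m\le l<n}\gamma(l)d(l)$, and Gronwall's inequality applies. □

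Fix $\beta\in(0,\min\{1,\lambda/4\}]$ with $a\beta\le1/2$ and $\beta\sum\gamma(n)^2\le1/2$. Call a smooth function $v$ on $\mathbb R$ a *speed* if

$$v(s)\ge(1+\beta^2s^2)^{-1/2},\qquad|v'|\le\beta v,\qquad\int v^2<\infty.$$

Then $\zeta(s)=\int_0^sv$ is an increasing bijection of $\mathbb R$. Define $f$ by $f(\zeta(s))=\int_s^\infty v^2$. We have $f\ge0$, $f'(\zeta(s))=-v(s)$, and $|f''|\le\beta$.

Our cost will be

$$J(z,u)=f(z)+f_0(z)+U(z,u). \tag{C.2}$$

Here $f_0$ is smooth and convex with bounded second derivative, vanishes for $z\ge\zeta(-1)$, and tends to infinity as $z\to-\infty$.

**Lemma C.2.** There is an $\eta\in(0,1/12]$, independent of $v$ and $U$, with the following property. On $\mathcal E$, if

$$|\partial_zU(x^j(l))|\le\eta l^{-1/3} \tag{C.3}$$

for all $j$ and all $l<n$, then

$$\zeta(\tau(n)-1)\le z^i(n)\le\zeta(\tau(n)+1)\qquad\text{for all }i. \tag{C.4}$$

*Proof:* We use induction on time, so $f_0$ plays no role. Define the timing error as $\max_i|\zeta^{-1}(z^i(n))-\tau(n)|$. It is initially zero.

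An undisturbed gradient step on $f$ takes $\zeta(s)$ to $\zeta(s^+)$, where $\int_s^{s^+}v=\gamma v(s)$. Since $|v'|\le\beta v$,

$$\beta^{-1}\log(1+\beta\gamma)\le s^+-s\le-\beta^{-1}\log(1-\beta\gamma).$$

Hence $|s^+-s-\gamma|\le\beta\gamma^2$. An exchange does not increase the timing error, because $\zeta$ is monotone.

On each interval $[2^p,2^{p+1}]$, compare the true run with the undisturbed run restarted at $2^p$, treating $-\partial_zU$ as part of the disturbance. By (C.1), (C.3) and Lemma C.1, they differ by at most $A\eta2^{-p/3}$. On $[\tau(2^p)-2,\tau(2^{p+1})+2]$ we have $1/v\le A(p+1)$. The timing error is therefore at most

$$\beta\sum_n\gamma(n)^2+A\eta\sum_p(p+1)2^{-p/3},$$

which is at most 1 for small $\eta$. □

### Hills and craters

We specify a radial function on $\mathbb R^2$ by its value at the origin and its radial derivative $g$. Its Hessian has eigenvalues $g'(r)$ and $g(r)/r$. When $g(0)=0$, bounds on $g'$ therefore bound the Hessian.

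For a large constant $b$ and any $R>4b$, consider the piecewise linear functions through the points

$$g_H:\quad(0,0),\ (2,-2\lambda),\ (3,-\tfrac1R),\ (R-1,-\tfrac1R),\ (R+1,\tfrac1R),\ (R+2,2\mu),$$

$$g_C:\quad(0,0),\ (2,2\mu),\ (b,\tfrac1R),\ (R-3b,\tfrac1R),\ (R-2b,-h),\ (R-b,-\tfrac1R).$$

After the last points listed, put $g_H=2\mu$ and $g_C=g_H$. Extend both to odd functions and convolve them with a fixed smooth even probability density supported in $[-1/2,1/2]$.

The integral $\int_0^\infty(g_C-g_H)$ equals $q-bh$, where $0\le q\le Ab$ and $A$ depends only on $\lambda$ and $\mu$. Take $h=(q+1)/b$, so that the integral is $-1$ and $0<h\le A+1$. We can then fix $b$, independently of $R$, so that $g_C'\ge-\lambda/2$. Also $g_H'\ge-\lambda$, and $\int_0^R|g_H|\le c$ for a constant $c$ independent of $R$.

Put $\varepsilon_k=2^{-k}\varepsilon/8$. For $k\ge0$, choose $R_k>4b$ such that

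$$\frac{2R_k}{M}\Big(1-\cos\frac{\pi\varepsilon_k}2\Big)\ge3b+2. \tag{C.5}$$

With $R=R_k$, let the *hill* $H_k$ and the *crater* $C_k$ have radial derivatives $g_H$ and $g_C$, and values $H_k(0)=k+c$ and $C_k(0)=k+1+c$. They have the following properties.

1. Both are at least $k$ and tend to infinity with $\|u\|$. Their Hessians are bounded uniformly in $k$, with $\nabla^2H_k\succeq-\lambda I$ and $\nabla^2C_k\succeq-\frac\lambda2I$.
2. On the unit disc, $C_{k-1}=k+c+\frac\mu2\|u\|^2$ and $H_k=k+c-\frac\lambda2\|u\|^2$.
3. The radial derivative of $H_k$ is negative on $(0,R_k)$ and positive beyond $R_k$. That of $C_k$ is positive on $(0,R_k-3b-1]$.
4. $C_k=H_k$ for $\|u\|\ge R_k-1$.
5. The difference of any two of these functions is constant outside a compact set.

### Assembly of the cost

Write $U_0,U_1,U_2,\dots$ for the sequence $C_0,H_1,C_1,H_2,C_2,\dots$. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$. The $\ell$-th *transition*, $\ell\ge1$, occupies $\zeta(s_\ell)\le z\le\zeta(s_\ell)+L_\ell$, where

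$$U(z,u)=U_{\ell-1}(u)+\chi\Big(\frac{z-\zeta(s_\ell)}{L_\ell}\Big)\big[U_\ell(u)-U_{\ell-1}(u)\big].$$

Before the first transition $U=U_0$, and between transitions $\ell$ and $\ell+1$, $U=U_\ell$. The times $s_\ell$ will be chosen last.

Take $L_\ell$ so large that $|\partial_z^2U|\le\lambda/4$ and

$$\|\partial_z\nabla_uU\|^2\le\frac{\lambda^2}4\min\{\chi,1-\chi\}.$$

This is possible by property 5 and by (2.3) applied to $\chi$ and $1-\chi$. One of $U_{\ell-1},U_\ell$ is a crater, so the $uu$ block of $\nabla^2J+\lambda I$ is at least $\frac\lambda2\min\{\chi,1-\chi\}I$. The $zz$ entry is at least $\lambda/2$. Hence $\nabla^2J+\lambda I\succeq0$ within transitions, as it plainly is between them.

Next choose $T_\ell\ge1$ with $L_\ell(8/(\beta T_\ell))^{1/2}\le2^{-\ell}$, and set

$$v(s)=(1+\beta^2s^2)^{-1/2}+\sum_{\ell\ge1}\frac{2L_\ell}{T_\ell}\operatorname{sech}\frac{\beta(s-s_\ell)}{T_\ell}.$$

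The $\ell$-th summand has $L^2$ norm at most $2^{-\ell}$, and the series converges uniformly with all its derivatives. Thus $v$ is a speed for every choice of the $s_\ell$. Moreover $\zeta(s_\ell+T_\ell)\ge\zeta(s_\ell)+L_\ell$.

Our choice will satisfy $s_{\ell+1}>s_\ell+T_\ell$, so the transitions are disjoint. The cost (C.2) is then smooth and satisfies Assumption 2.1. Property 1 shows that it has compact level sets and that

$$\inf_uJ(z,u)\to\infty\qquad\text{as }z\to\infty. \tag{C.6}$$

### The $k$-th stage

We choose $s_{2k-1}$ and $s_{2k}$ recursively. We work on $\mathcal E$, outside the exceptional events of earlier stages.

Stage $k\ge1$ starts at a deterministic time $n_0$, when all processors see the crater $C_{k-1}$ and satisfy $\|u^i(n_0)\|\le1/2$. For $k=1$, take $n_0=1$. The argument is also an induction on time: (C.4) locates the processors relative to the transitions, the estimates below give (C.3), and Lemma C.2 renews (C.4).

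We will select a period with endpoints $m=t_j$ and $m^*=t_{j+1}$. By hypothesis, both $m$ and $m^*/m^\theta$ can be made as large as we wish. The constants $B,Q,Q',S$ and $A_k$ below may depend on $k$, but not on this period or on later choices. We require $m\ge n_0^2$.

*Step 1: Waiting in the crater.* Put $X^i(n)=(n-1)u^i(n)$. Since $\mu\gamma(n)=1/n$, a step in the unit disc adds $aw_u^i(n)$ to $X^i$, where $w_u^i$ is the $u$-component of the noise. Thus $X^i(n)$ is a convex combination of the vectors $X^j(n_0)$, plus a term $G^i(n)$ that depends only on the noise. This term is a centered Gaussian vector with covariance at most $a^2\sigma^2nI$.

Summation by parts in (C.1) gives $\|a\sum_{l=l_1}^{l_2}w^i(l)\|\le3\eta l_2^{2/3}$. Therefore

$$\|u^i(n)\|\le\frac{n_0-1}{2(n-1)}+6\eta(n-1)^{-1/3}\le1,\qquad n>n_0. \tag{C.7}$$

So the processors stay in the unit disc until the next transition.

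By Chebyshev's inequality, we can choose $B$ so that $\max_i\|G^i(m)\|\le B\sqrt m$ outside an event of probability $\varepsilon_k$. We discard that event. Then

$$\|X^1(m)\|\le(B+1)\sqrt m. \tag{C.8}$$

*Step 2: Independent directions.* Let $m_1=Qm$ for a large integer $Q$, and set $s_{2k-1}=\tau(m_1)+1$.

Consider an auxiliary run that agrees with the true one up to time $m$. It uses the cost $f(z)+\frac\mu2\|u\|^2$ from $m$ to $m_1$, and $J$ afterwards. By (C.4) and (C.7), it coincides with the true run on the event under consideration.

Condition on $F_m$, with (C.8) in force, but not on $\mathcal E$. In the auxiliary run the processors are independent until the exchange at $m^*$. The vector $X^1(m_1)$ is independent of $z^1(m_1)$ and is Gaussian, with mean $X^1(m)$ and covariance $a^2\sigma^2(Q-1)mI$. Replacing its mean by zero changes its law in total variation by at most

$$\frac{B+1}{a\sigma\sqrt{Q-1}}.$$

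Choose $Q$ to make this at most $\varepsilon_k$.

The cost and the noise are invariant under rotations of $u$. After the replacement, $\hat u^1(m^*)$ therefore has a rotation-invariant law and is independent of $\hat u^2(m^*)$. It follows that, in the auxiliary run, the probability that these two vectors are nonzero and form an angle less than $\pi\varepsilon_k$ is at most $2\varepsilon_k$. We discard this event too.

*Step 3: The crater becomes a hill.* Let $m_2$ be the first time with $\tau(m_2)\ge s_{2k-1}+T_{2k-1}+1$. Then $m_2\le A_km$.

Since $\|\nabla_uU\|\le A\|u\|$, Gronwall's inequality with (C.1) and (C.7) gives $\|u^i(n)\|\le A_km^{-1/3}$ on $[m_1,m_2]$. By property 2, for large $m$,

$$|\partial_zU(x^i(n))|\le A_k\|u^i(n)\|^2\le A_km^{-2/3}\le\eta m_2^{-1/3}.$$

Thus (C.3) holds throughout this transition.

*Step 4: Leaving the hilltop.* Put $m_3=\lceil Q'm^\theta\rceil$, which exceeds $2m_2$ for large $m$. We will have $s_{2k}>\tau(m_3)+1$. So from $m_2$ until it leaves the unit disc, or until $m_3$, the vector $u^i$ agrees with the linear recursion

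$$\tilde u^i(n+1)=(1+\lambda\gamma(n))\tilde u^i(n)+\gamma(n)w_u^i(n),\qquad\tilde u^i(m_2)=u^i(m_2).$$

Given $F_{m_2}$, the vector $\tilde u^i(m_3)$ is Gaussian with independent coordinates. Each has variance

$$\sigma^2\sum_{l=m_2}^{m_3-1}\gamma(l)^2\prod_{l<n<m_3}(1+\lambda\gamma(n))^2\ \ge\ \frac{m_3^{2a\lambda}}{A\,m_2^{2a\lambda+1}}\ \ge\ \frac{(Q')^{2a\lambda}}{A_k}.$$

The last inequality uses $2a\lambda\theta=2a\lambda+1$, and its constant does not depend on $Q'$. By the bound on the Gaussian density, we can choose $Q'$ so that $\min_i\|\tilde u^i(m_3)\|\le1$ has probability at most $\varepsilon_k$. We discard this event.

Every processor now leaves the unit disc by time $m_3$. For large $m$, its radius on first leaving is at most 2.

*Step 5: The hill becomes a higher crater.* By property 3, we can choose $S$ so that, in time $S$:

- the flow of $H_k$ carries $\{1\le\|u\|\le R_k+1\}$ into $\{|\|u\|-R_k|\le1/4\}$;
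- the flow of $C_k$ carries $\{\|u\|\le R_k-3b-1\}$ into $\{\|u\|\le1/4\}$.

Along the first flow, $|\|u\|-R_k|$ never increases.

For each processor, divide the time from its exit to $m^*$ into windows of $\tau$-length between $S$ and $S+1$, the last possibly shorter. For large $m$, Lemma C.1 and the Euler bound show that a processor driven by $H_k$ stays within $1/4$ of the flow restarted at the beginning of each window. It therefore ends each full window within $1/2$ of the circle of radius $R_k$. From the end of the first window onward,

$$\big|\|u^i(n)\|-R_k\big|\le3/4. \tag{C.9}$$

Let $m_4$ be the first time with $\tau(m_4)\ge\tau(m_3)+S+1$, and set $s_{2k}=\tau(m_4)+1$. By property 4, transition $2k$ does not change $U$ near the annulus (C.9). Hence $\partial_zU=0$ at every processor during that transition, and (C.9) persists up to and including the values $\hat u^i(m^*)$.

Since $m_4\le A_km^\theta$, taking $m^*/m^\theta$ large ensures that $\tau(m^*)\ge s_{2k}+T_{2k}+1$. The crater $C_k$ is then in place before the exchange.

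*Step 6: The exchange.* By Step 2, (C.9) and (C.5), the common vector after the exchange satisfies

$$\|u^i(m^*)\|\le\frac{(M-2)(R_k+1)+2R_k\cos(\pi\varepsilon_k/2)+2}{M}\le R_k-3b-1.$$

Let the next starting time $n_0$ be the first time with $\tau(n_0)\ge\tau(m^*)+S$. Without noise, the processors would follow one common trajectory from $m^*$, whatever exchanges occur. For large $m$, Lemma C.1 and the Euler bound thus give $\|u^i(n_0)\|\le1/2$ for all $i$.

We now select a period for which $m$ and $m^*/m^\theta$ meet the finitely many requirements above. This completes stage $k$.

### Conclusion

The events discarded in stage $k$ have total probability at most $4\varepsilon_k$. These bounds hold regardless of the later choices of $s_\ell$, so they apply to the final cost. With probability at least

$$1-\varepsilon/2-\sum_{k\ge1}4\varepsilon_k=1-\varepsilon,$$

all stages succeed and (C.4) holds for every $n$. Then $z^i(n)\to\infty$ for every $i$, and (C.6) gives $J(x^i(n))\to\infty$. ∎
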